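# How Much History Breaks the Curse of Horizon? A Sharp Threshold for Importance Sampling with an Estimated Behavior Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2025) proved that fitting a history-dependent behavior policy by maximum likelihood reduces the asymptotic variance of importance sampling (IS), even if the logging policy is Markov. The reduced variance is still exponential in the horizon $T$. We show that history can remove this exponential growth, and we determine how much history is needed. For every finite MDP with positive transition and action probabilities, self-normalized sequential IS has a threshold at history length $k^*=\log T/\log(1/\rho)$, where $\rho$ is an explicit Perron root. Above the threshold, a suitable policy estimate gives mean squared error $O(T/n)$ from $n$ trajectories. Below any fixed fraction of it, every estimate computed from the logged states and actions needs stretched-exponentially many trajectories to reach a certain inverse-polynomial accuracy. Without any mixing condition, a randomized estimate with logarithmic history comes arbitrarily close to twice the MDP efficiency bound.

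## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a target policy from trajectories logged under a behavior policy. IS does this by multiplying ratios of action probabilities along each trajectory. The variance of the product grows exponentially with its length, which is known as the curse of horizon.

Hanna et al. (2019, 2021) found that IS improves when the behavior policy is estimated, and improves further when the estimate uses history that the true policy ignores. Zhou et al. (2025) explained this by a projection argument and identified the choice of history length as the key practical issue. Their analysis concerns maximum likelihood at a fixed horizon, and it leaves two questions open. How much can history help if the policy may be fitted in any way? How long must the history be?

We answer both for self-normalized sequential IS; Table 1 gives an overview.

- **History can break the curse of horizon.** We construct a policy estimate with $k^*$ steps of history for which the MSE is $O(T/n)$. The IS formula is unchanged.
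- **Shorter history cannot.** Our lower bound covers every way of fitting a policy to the logged states and actions, even with knowledge of the MDP. It matches the constant in $k^*$ for each MDP satisfying our assumptions.
- **The positive result is robust.** With auxiliary randomization, it needs no mixing, and the estimate can agree with maximum likelihood at nearly all decisions.

**Table 1.** Self-normalized sequential IS with noisy rewards.

| Policy in the denominator | History length | $n\times{}$MSE |
|---|---|---|
| True policy, or any consistent estimate | any | at least $e^{cT}/4$ as $n\to\infty$ |
| Any estimate | $k\le(1-\delta)k^*$ | at least $T^{-C}\exp(T^{\delta/22})$ for some $n$ |
| Estimate of Section 4.1 | $k\ge k^*$ | $O(T)$ for all $n\ge CT$ |

## 2 Literature review on OPE

Three lines of work are relevant.

- **Estimated behavior policies.** The benefit of estimating a known sampling law is classical (Hirano et al., 2003; Henmi et al., 2007). Su et al. (2023) study it in growing dimension. The closest work is Zhou et al. (2025). All of these estimates are consistent, and Lemma 1 shows that consistent estimates cannot escape exponential variance. Fitting propensities for balance rather than likelihood is an idea of Imai and Ratkovic (2015), among others.
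- **Limits of product weights.** Liu et al. (2020) give exponential variance lower bounds for IS with the true policy. Jiang and Li (2016) and Kallus and Uehara (2020) derive efficiency bounds with and without the Markov property.
- **Marginalized IS (MIS).** Liu et al. (2018), Xie et al. (2019) and Yin and Wang (2020) replace the product by a ratio of marginal distributions. Li and Jiang (2026) obtain weights by recursive moment matching. Other methods drop or average factors of the product (Guo et al., 2017; Rowland et al., 2020).

Our construction steers the product toward the tabular MIS weights of Yin and Wang, computed on a subsample, and we reuse their variance argument. To our knowledge, the new findings are that a properly normalized policy can do this, and the history length it requires.

## 3 Building intuition: from coin tosses to MDPs

### 3.1 A one-state example

Suppose there is one state, and the behavior policy picks one of two actions by a fair coin. The ideal weight for the reward at time $t$ is $2\pi_e(A_t)$. Self-normalization cancels common factors, so $2\Gamma^t\pi_e(A_t)$ serves equally well for any $\Gamma$.

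If the current product is $\lambda$, assigning probability $\lambda/(2\Gamma^t)$ to an action puts the next product exactly on target. The probabilities must sum to one, however, so one *designated* action receives the remainder. If that action occurs, the product falls behind and we try again at the next step. This resembles a gambler's doubling strategy run in reverse (the "suicide strategy" of Harrison and Pliska, 1981).

To try again, the policy must remember everything since its last success. The longest run of failures has length about $\log_2T$ (Erdős and Rényi, 1970).

Conversely, take two histories that differ in one action, the first having the larger weight. At each later step, some action fails to shrink the ratio of the weights, because both probability vectors sum to one. With probability at least $2^{-k}$, the gap survives until the differing action leaves a window of length $k$. It is then permanent. If $T2^{-k}$ is large, such gaps accumulate.

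### 3.2 OPE in MDPs

We observe $n$ independent trajectories $(S_t,A_t,R_t)_{t=0}^T$ under a Markov policy $\pi_b$. Write $Z_t=(S_t,A_t)\in\mathcal Z=\mathcal S\times\mathcal A$. Given the past, the law of $(R_t,S_{t+1})$ depends only on $Z_t$, and $\mathcal P$ denotes the transition kernel. The goal is to estimate $v=\mathbb E_{\pi_e}G$, where $G=\sum_tR_t$ and $\pi_e$ is a known Markov policy.

A *$k$-step policy* $\mu$ is a family of strictly positive probability vectors $\mu_t(\cdot\mid Z_{t-k:t-1},S_t)$, with windows truncated at time $0$. Writing $\mathbb E_n$ for the sample average, self-normalized sequential IS (Thomas, 2015) is
$$
\widehat v(\mu)=\sum_{t=0}^T\frac{\mathbb E_n(\lambda_tR_t)}{\mathbb E_n(\lambda_t)},\qquad
\lambda_t=\prod_{j=0}^t\frac{\pi_e(A_j|S_j)}{\mu_j(A_j|Z_{j-k:j-1},S_j)} .
$$
A *$k$-step estimate* $\widehat\mu$ is a $k$-step policy chosen, possibly at random, from the logged states and actions. Like maximum likelihood, it does not use the rewards. The same trajectories are used to fit $\widehat\mu$ and to compute $\widehat v(\widehat\mu)$.

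## 4 The history threshold in MDPs

**Assumption 1 (Finite model).** $\mathcal S$ and $\mathcal A$ are finite, $|\mathcal A|\ge2$, and $|R_t|\le1$.

**Assumption 2 (Stochastic policies).** $\pi_b$ and $\pi_e$ are strictly positive and not identical.

**Assumption 3 (Ergodicity).** All initial and transition probabilities are positive.

Positivity of $\pi_e$ matters because a product that reaches zero cannot recover. Assumption 3 is dropped in Section 5.

Constants $c,C>0$ depend only on the initial law, $\mathcal P$, $\pi_b$ and $\pi_e$. Fix $p\in(0,1/2]$ that lower bounds $\pi_e$ and all initial and transition probabilities of the chain $(Z_t)$. Let $h=\pi_b/\pi_e$. Our MSE lower bounds use the rewards
$$
R_t=\tfrac12\{p\,h(Z_t)+\epsilon_t\},\tag{1}
$$
where the $\epsilon_t$ are independent fair signs. For these rewards, $v=p(T+1)/2$.

The first result shows why we self-normalize and why we give up consistency of $\widehat\mu$.

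**Lemma 1.** *Suppose Assumptions 1–3 hold.*

*(i) If $\mu$ is fixed and $\sum_t\mathbb E_n(\lambda_tR_t)$ is unbiased for all time-dependent rewards, then $\mu=\pi_b$.*

*(ii) If $\widehat\mu\to\pi_b$ in probability for fixed $T$ and $k$, then $\liminf_n n\,\mathrm{MSE}(\widehat v(\widehat\mu))\ge e^{cT}/4$ under (1).*

For each map $\sigma:\mathcal S\to\mathcal A$, form the matrix $M_\sigma(s,s')=\pi_b(\sigma(s)|s)\,\mathcal P(s'|s,\sigma(s))$. Define
$$
\rho=\min_\sigma\,(\text{spectral radius of }M_\sigma),\qquad k^*=\frac{\log T}{\log(1/\rho)} .
$$
Up to constants, $\rho^k$ is the chance that the logger follows its least likely deterministic policy for $k$ steps.

### 4.1 An estimate that breaks the curse of horizon

The construction takes a *rule* that specifies $D_t\in\mathcal A\cup\{\text{idle}\}$ for each $t\ge1$ as a function of $(Z_{t-2},Z_{t-1},S_t)$. Let $k\ge3$.

**Step 1: resets.** Time $0$ is a reset. Time $t\ge1$ is a reset if $D_t\notin\{\text{idle},A_t\}$. A trajectory is *live* at $t$ if $t$ is a reset and consecutive resets in $[0,t]$ are at most $k-2$ apart. Let $\chi_t$ indicate this event.

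Let $N_t(z)$ count the live trajectories with $Z_t=z$, and let $N_{\min}=\min_{t,z}N_t(z)$. If $N_{\min}=0$, output the uniform policy. Otherwise, let $\widehat\pi_t(a|s)\ge1/n$ be the empirical action frequencies among all trajectories at time $t$.

**Step 2: target weights.** Start from the empirical initial law $\widehat d_0(s)$ and set
$$
\widehat d_t(s,a)=\widehat d_t(s)\pi_e(a|s),\quad
\widehat w_t(z)=\frac{n\widehat d_t(z)}{N_t(z)},\quad
\widehat d_{t+1}(s)=\mathbb E_n[\chi_t\widehat w_t(Z_t)1\{S_{t+1}=s\}].
$$
With $\Gamma=4n^5$, put $\bar\lambda_0=\widehat w_0$ and $\bar\lambda_t=\Gamma^t(\widehat w_t+1/n)$ for $t\ge1$.

**Step 3: the policy.** Define the nominal weight $\Lambda_t=\bar\lambda_t(Z_t)$ at resets, and $\Lambda_t=\Lambda_{t-1}\pi_e(A_t|S_t)/\widehat\mu_t(A_t)$ at other times. Set $\widehat\mu_t=\widehat\pi_t$ if $t=0$, if $D_t$ is idle, or if none of the previous $k-2$ times is a reset. Otherwise set
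$$
\widehat\mu_t(a)=\frac{\pi_e(a|S_t)\Lambda_{t-1}}{\bar\lambda_t(S_t,a)}\quad(a\ne D_t),\qquad
\widehat\mu_t(D_t)=1-\sum_{a\ne D_t}\widehat\mu_t(a).\tag{2}
$$
Whenever (2) applies, the window determines the last reset and hence $\Lambda_{t-1}$. Lemma 8 checks positivity, so $\widehat\mu$ is a $k$-step policy.

**Choice of rule.** Given $\sigma$, fix $\sigma'(s)\ne\sigma(s)$ for each $s$. Let $I_t=1\{A_t\ne\sigma(S_t)\}$, with $I_{-1}=0$. Take $D_t=\sigma'(S_t)$ if $(I_{t-2},I_{t-1})=(0,1)$, and $D_t=\sigma(S_t)$ otherwise. We use the $\sigma$ that maximizes $N_{\min}$, so neither $\pi_b$ nor $\mathcal P$ needs to be known.

**Theorem 2.** *Under Assumptions 1–3, there is a constant $C$ such that the following holds. Let $T\ge1$, $k\ge5$ and $K=C\exp(CT\rho^k)$. For all $n\ge KT$,*
$$
\mathrm{MSE}(\widehat v(\widehat\mu))\le KT/n .
$$

### 4.2 A lower bound for every estimate

**Theorem 3.** *Under Assumptions 1–3 and the rewards (1), there is a constant $C$ such that the following holds. If $T\ge C$ and $\{\log(nT)\}^{22}\le T\rho^k$, then every $k$-step estimate satisfies*
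$$
\mathrm{MSE}(\widehat v(\widehat\mu))\ge T^{-C}.
$$

Combining the two theorems gives the threshold.

**Corollary 4.** *Under Assumptions 1–3, fix $\delta\in(0,1)$ and let $T$ be large.*

*(i) If $k\ge k^*$, then $O(T/\varepsilon^2)$ trajectories suffice for MSE $\varepsilon^2\le1$.*

*(ii) If $k\le(1-\delta)k^*$, then under (1) every estimate needs $n>\exp(T^{\delta/22})/T$ to reach MSE below $T^{-C}$.*

Three consequences are worth recording.

1. The threshold is narrow. For $n$ polynomial in $T$, Theorem 3 already applies at $k=k^*-O(\log\log T)$.
2. The threshold does not depend on the target policy. Choosing the rarest action in each state shows that $\rho\le1/|\mathcal A|$, so $\log_{|\mathcal A|}T$ steps suffice for large $T$.
3. Each additional step of history multiplies the *exponent* in Theorem 2 by $\rho$. Under maximum likelihood, Lemma 1 keeps the exponent of order $T$ for every $k$.

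## 5 Extensions to MDPs without mixing

We now drop Assumption 3 and allow the dynamics to vary with time. Let $d_t^b$ and $d_t^e$ be the laws of $Z_t$ under the two policies. Let $V_t$ and $Q_t$ be the value functions of $\pi_e$, with $V_{T+1}=0$, and let $\tau_t^2(z)=\mathrm{Var}(R_t+V_{t+1}(S_{t+1})\mid Z_t=z)$. The efficiency bound for this model (Jiang and Li, 2016; Yin and Wang, 2020) is
$$
\mathcal V=\mathrm{Var}\,V_0(S_0)+\sum_{t,z}\frac{d_t^e(z)^2}{d_t^b(z)}\tau_t^2(z).
$$

Draw the $D_t$ independently of everything else: idle with probability $1-\alpha$, and otherwise uniform on $\mathcal A$. The policy may condition on the draws within its window. They are irrelevant covariates, like the context in the bandit example of Zhou et al.

**Theorem 5.** *Suppose Assumptions 1–2 hold and $d_t^b(z)>0$ for all $t,z$. Let $\alpha\in(0,1]$, $\delta\in(0,1)$ and $k\ge2+(2/\alpha)\log(T/\delta)$. Then Steps 1–3 with the randomized rule give*
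$$
\limsup_{n\to\infty}n\,\mathrm{MSE}(\widehat v(\widehat\mu))\le\frac{|\mathcal A|}{|\mathcal A|-1}\cdot\frac{\mathcal V}{\alpha(1-\delta)} .
$$

With $\alpha=1$, this is at most $2\mathcal V/(1-\delta)$. With small $\alpha$, the estimate equals the tabular maximum likelihood estimate at all but an expected fraction $\alpha$ of decisions. Altering that fraction is enough to remove the curse of horizon.

The probabilities in (2) can be extremely small. The next result shows that the phenomenon does not depend on this, although its policy is computed from the model rather than estimated.

**Theorem 6.** *Suppose Assumption 1 holds and $d_t^b(z),d_t^e(z)\ge d>0$ for all $t,z$. Take $\alpha=1$. There is a policy $\mu_t(\cdot\mid S_t,D_t,\lambda_{t-1})$, with probabilities bounded below in terms of $d$ alone, such that for all $n$ and $T$,*
$$
\mathrm{MSE}(\widehat v(\mu))\le\frac{64(T+1)^2}{dn}.
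$$

## 6 Discussion

Zhou et al. showed that a history-dependent likelihood fit lets IS imitate a doubly robust estimator. We have shown that a different fit lets it imitate MIS, and that $k^*$ is the history length at which this becomes possible.

The results concern what behavior policy estimation can achieve. Our estimator is not more accurate than MIS itself, and we report no experiments.

The lower bound relies on normalization and on positivity. For example, an action that is never logged could absorb the remainder in (2), and one step of history would then suffice.

We have not optimized the exponent $1/22$. We also do not know the threshold when the fitted probabilities must stay bounded below.

## Appendix: Proofs

### A.1 Proof of Lemma 1

(i) Set $\lambda_{-1}=1$. Given the history through $S_t$, the mean of $\lambda_th(Z_t)$ is
$$
\lambda_{t-1}\sum_a\frac{\pi_b(a|S_t)^2}{\mu_t(a)}\ge\lambda_{t-1},
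$$
with equality only if $\mu_t=\pi_b$. Unbiasedness for the reward $1$ paid only at time $t-1$ gives $\mathbb E\lambda_{t-1}=1$. Unbiasedness for the reward $ph$ paid only at time $t$ gives $\mathbb E[\lambda_th(Z_t)]=1$. So equality holds at every history.

(ii) The signs $\epsilon_T$ contribute $\mathbb E_n(\lambda_T^2)/\{4n(\mathbb E_n\lambda_T)^2\}$ to the conditional MSE. Multiplied by $n$, this converges in probability to $\frac14\mathbb E\prod_th(Z_t)^{-2}$. Each factor has conditional mean at least $1+c$. Fatou's lemma finishes the proof. ∎

### A.2 Two lemmas

**Lemma 7.** *Condition on $Z_{0:t}$. For any strategy that prescribes each action from the history through the current state, the next $j$ logged actions follow it with probability at least $c\rho^j$. For a minimizer $\sigma^*$ in the definition of $\rho$, this probability is at most $C\rho^j$.*

*Proof.* We use the policy improvement argument of Howard and Matheson (1972). Let $\varphi>0$ be the right Perron vector of $M_{\sigma^*}$. For all $(s,a)$,
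$$
\pi_b(a|s)\sum_{s'}\mathcal P(s'|s,a)\varphi(s')\ge\rho\varphi(s),
$$
with equality at $a=\sigma^*(s)$. Otherwise, changing $\sigma^*$ at $s$ would give $M_\sigma\varphi\le\rho\varphi$, strictly in one coordinate. Pairing with the positive left Perron vector of $M_\sigma$ would then contradict minimality. Iterate the display $j$ times and use $0<\min\varphi\le\max\varphi<\infty$. ∎

**Lemma 8.** *Under Assumptions 1–2, for any fixed rule, including the randomized one, $\widehat\mu$ is strictly positive. For $0<m\le n$,*
$$
\mathbb E\big[(\widehat v(\widehat\mu)-v)^2;\,N_{\min}\ge m\big]\le\frac{2\,\mathrm{Var}_{\pi_e}(G)}m+\frac{8(T+1)^2}{n^2}.
$$

*Proof.* **The product tracks its target.** Suppose $N_{\min}>0$. Each $\widehat d_t$ is a probability vector, so $0\le\widehat w_t\le n$ and $\mathbb E_n(\chi_t\widehat w_t)=1$.

We show by induction that $\Lambda_t\le2n\Gamma^t$. Given the bound at $t-1$, the probabilities of the actions $a\ne D_t$ in (2) sum to at most $2n^2/\Gamma\le1/2$, which proves positivity. At a reset, the bound is immediate. At any other time, $\Lambda_t\le n\Lambda_{t-1}\le\Gamma^t/n$.

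The ratio $\lambda_t/\Lambda_t$ starts at $1$. It changes only at a reset that comes more than $k-2$ steps after the previous one. There it is multiplied by at most $n\Lambda_{t-1}/(\Gamma^t/n)\le1/(2n^2)$.

Hence live trajectories have $\lambda_t=\bar\lambda_t(Z_t)$, and all others have $\lambda_t\le\Gamma^t/n$. That is,
$$
0\le\Gamma^{-t}\lambda_t-\chi_t\widehat w_t(Z_t)\le1/n .
$$
It follows that $|\widehat v(\widehat\mu)-\widetilde v|\le2(T+1)/n$, where $\widetilde v=\sum_t\mathbb E_n(\chi_t\widehat w_tR_t)$.

**The error of $\widetilde v$.** Step 2 gives the telescoping identity
$$
\widetilde v-v=\{\mathbb E_nV_0(S_0)-v\}+\sum_t\mathbb E_n\big[\chi_t\widehat w_t\{R_t+V_{t+1}(S_{t+1})-Q_t(Z_t)\}\big].
$$
Let $E_t$ be the event that $N_j(z)\ge m$ for all $z$ and all $j\le t$. Multiply the $t$-th summand by $1_{E_t}$, which changes nothing on $E_T$. Since $E_t$, $\chi_t$ and $\widehat w_t$ are determined before $(R_t,S_{t+1})$ is drawn, the terms are martingale differences. Their sum has second moment
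$$
\frac{\mathrm{Var}\,V_0(S_0)}n+\sum_{t,z}\mathbb E\Big[1_{E_t}\frac{\widehat d_t(z)^2}{N_t(z)}\Big]\tau_t^2(z).\tag{3}
$$
On $E_t$, the conditional mean of $\widehat d_{t+1}(s)$ is $\sum_z\widehat d_t(z)\mathcal P(s|z)$. Induction gives $\mathbb E[1_{E_t}\widehat d_t(z)]\le d_t^e(z)$. By the law of total variance under $\pi_e$, (3) is at most $\mathrm{Var}_{\pi_e}(G)/m$. ∎

We will also use the following consequence of the Chernoff bound. If $\mathbb P(\chi_t=1,Z_t=z)\ge b$ for all $t,z$, then
$$
\mathbb P(N_{\min}<bn/2)\le(T+1)|\mathcal Z|e^{-bn/8}.\tag{4}
$$
On this event, as always, $|\widehat v-v|\le2(T+1)$.

### A.3 Proofs of Theorems 2 and 5

**Theorem 2.** Consider the rule built from $\sigma^*$. In a run of non-resets, every step except the first follows $\sigma^*$. To see this, suppose $D_t=\sigma'(S_t)$, so that $(I_{t-2},I_{t-1})=(0,1)$. Since $I_{t-2}=0$, the designated action at $t-1$ was $\sigma^*(S_{t-1})$. Since $I_{t-1}=1$, time $t-1$ was a reset.

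By Lemma 7, a run of $k-2$ non-resets starts at a given time with conditional probability at most $C_0\rho^k$. Also, each time is a reset with conditional probability at least $p$.

Let $j_0=\max\{1,\lfloor1/(2C_0\rho^k)\rfloor\}$. For $1\le j\le j_0$, a trajectory that is live at $t$ is therefore live at $t+j$ with conditional probability at least $p/2$.

If it is live at $t-3$, two suitable steps ensure that a given pair $z$ is not designated at time $t$. It is then live at $t$ with $Z_t=z$ with conditional probability at least $p^3$, because $k\ge5$. The same bound holds directly for $t\le2$. So we may take
$$
b=p^3(p/2)^{T/j_0+1}\ge c\exp(-CT\rho^k).
$$

The selected $\sigma$ has $N_{\min}$ at least as large as that of $\sigma^*$. Sum Lemma 8 over the finitely many $\sigma$ with $m=bn/2$, and apply (4):
$$
\mathrm{MSE}\le C\Big\{\frac{\mathrm{Var}_{\pi_e}(G)}{bn}+\frac{T^2}{n^2}+T^3e^{-bn/8}\Big\}.
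$$
The oscillation of the value function satisfies $\mathrm{osc}\,V_t\le2+(1-p)\,\mathrm{osc}\,V_{t+1}$, so it is at most $2/p$. The Doob martingale of $G$ thus has bounded increments, and $\mathrm{Var}_{\pi_e}(G)\le CT$. When $bn\ge T$, all three terms are at most $CT/(bn)$. ∎

**Theorem 5.** Given the trajectory, the reset indicators at times $t\ge1$ are i.i.d. with success probability $\alpha'=\alpha(1-1/|\mathcal A|)\ge\alpha/2$. They are therefore independent of the trajectory, and
$$
\mathbb P(\chi_t=1)\ge\alpha'\{1-Te^{-\alpha(k-2)/2}\}\ge\alpha'(1-\delta).
$$
Take $b=\alpha'(1-\delta)\min_{t,z}d_t^b(z)$ and $m=bn/2$. The law of large numbers gives $N_t(z)/n\to d_t^b(z)\mathbb P(\chi_t=1)$ and, by induction, $\widehat d_t\to d_t^e$.

By bounded convergence, $n$ times (3) has a limit of at most $\mathcal V/\{\alpha'(1-\delta)\}$. The difference $\widehat v-\widetilde v=O(1/n)$ and the event in (4) do not affect the limit. ∎

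### A.4 Proof of Theorem 3

A $0$-step policy is also a $1$-step policy, so assume $k\ge1$. Let $L=\lceil\log(nT)\rceil$. Then $L^{22}\le CT\rho^k$, and hence $k\le C\log T\le CL$. Throughout, $T$ is large.

For a $k$-step policy $\mu$, write
$$
f_t=\log\frac{\pi_e(A_t|S_t)}{\mu_t(A_t)},\quad X_t=\sum_{j\le t}f_j,\quad
\zeta_t=\log\sum_{i=1}^ne^{X_{t,i}},\quad w_{t,i}=e^{X_{t,i}-\zeta_t},
$$
where $i$ indexes the logged trajectories. Note that $f_t\ge\log p$, and that $f_t$ depends only on $Z_{t-k:t}$.

Let $\bar h_t=\sum_iw_{t,i}h(Z_{t,i})$. Given the states, the actions and $\mu$, the MSE equals
$$
\frac{p^2}4\Big\{\sum_t(\bar h_t-1)\Big\}^2+\frac14\sum_{t,i}w_{t,i}^2 .
$$
Let $M$ be a sufficiently large fixed power of $T$. It suffices to find an event of probability at least $1/2$, determined by the states and actions, on which every $\mu$ satisfying
$$
\max_{t,i}w_{t,i}\le1/M\tag{5}
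$$
has $\sum_t(\bar h_t-1)\ge1$. The MSE is then at least $1/(8M^2)$.

The plan is as follows. Under (5), a block of time contributes positive bias unless the normalizer $\zeta_t$ grows on it. Growth on many blocks would in turn contradict (5).

#### Step 1: uniform concentration

Let $\mathcal C$ consist of the trajectory sets $\{\sum_jg_j(Z_{j-k:j})\ge x\}$, for arbitrary $g_j$ and $x$, together with their intersections with an event that fixes one window $Z_{t-k:t-1}$ or $Z_{t-k:t}$.

The first sets are half-spaces in dimension $(T+1)|\mathcal Z|^{k+1}\le T^C$, restricted to $|\mathcal Z|^{T+1}$ points. Sauer's lemma gives $U:=\log(4|\mathcal C|)\le T^C$.

Let $N(B)$ count the logged trajectories in $B$. By Bernstein's inequality and a union bound, with probability at least $1/2$,
$$
|N(B)-n\mathbb P(B)|\le\xi n\mathbb P(B)+2U/\xi\qquad\text{for all }B\in\mathcal C,\ \xi\in(0,1].
$$
Fix such a sample and any $\mu$ satisfying (5). From now on, $\mathbb P$ refers to a fresh trajectory. Taking $\xi=1/2$ gives
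$$
N(B)\le2n\mathbb P(B)+4U,\qquad n\mathbb P(B)\le2N(B)+8U.\tag{6}
$$

Next let $g$ be a function of $Z_{t-k:t}$, let $\bar g=\mathbb E(g\mid Z_{0:t-1})$, and let $B=\{X_{t-1}\ge x\}$. Take $\xi=T^{-2}$, sum over window values and use (6):
$$
\Big|\sum_{i\in B}(g_i-\bar g_i)\Big|\le\|g\|_\infty\{4T^{-2}N(B)+T^C\}.
$$
Write $\phi(x)=-x\log x$, and let $\omega_i$ be either $w_{t-1,i}$ or $\phi(w_{t-1,i})$. By (5), $\omega_i$ is nondecreasing in $X_{t-1,i}$ and at most $M^{-1/2}$. Also $\sum_i\omega_i\le L\le T$. Integrating over the level sets of $\omega$ gives
$$
\Big|\sum_i\omega_i(g_i-\bar g_i)\Big|\le5\|g\|_\infty/T.\tag{7}
$$

#### Step 2: avoiding bias forces the normalizer to grow

Fix $t\ge1$. Abbreviate $h_i=h(Z_{t,i})$, and define $y_i$ by $w_{t,i}=w_{t-1,i}\,y_i/h_i$. Then
$$
y_i=\frac{\pi_b(A_{t,i}|S_{t,i})}{\mu_t(A_{t,i})}e^{-(\zeta_t-\zeta_{t-1})},\qquad \bar h_t=\sum_iw_{t-1,i}\,y_i .
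$$
Let $J_t=\sum_iw_{t-1,i}(y_i-1-\log y_i)$. We have $\log(\mu_t/\pi_b)\le\mu_t/\pi_b-1$, and the right side is bounded with conditional mean zero. So (7) gives
$$
\bar h_t-1\ge J_t-(\zeta_t-\zeta_{t-1})-C/T.\tag{8}
$$

We bound $J_t$ from below using the entropy $\mathcal E_t=\sum_i\phi(w_{t,i})\in[0,L]$. Note that $\phi(w/h)=\phi(w)/h+w\phi(1/h)$. The conditional mean of $1/h$ is $1$. The conditional mean of $\phi(1/h)$ is minus an average of the divergences $\mathrm{KL}(\pi_e(\cdot|s)\|\pi_b(\cdot|s))$, so it is at most $-\kappa$ for a constant $\kappa>0$. By (7),
$$
\sum_i\phi(w_{t-1,i}/h_i)\le\mathcal E_{t-1}-\kappa+C/T .
$$
The function $\phi$ is $2L$-Lipschitz on $[e^{-2L},1]$ and varies by at most $2Le^{-2L}$ on $[0,e^{-2L}]$. Therefore
$$
\mathcal E_t\le\mathcal E_{t-1}-\frac\kappa2+\frac{2L}p\sum_iw_{t-1,i}|y_i-1| .
$$
By convexity, $|y-1|\le\eta+(6/\eta)(y-1-\log y)$ for $\eta\in(0,1]$. Taking $\eta=\kappa p/(8L)$ yields $\mathcal E_t\le\mathcal E_{t-1}-\kappa/4+CL^2J_t$.

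Let $\ell=L^5$. Call $(t_0,t_0+\ell]$ a *block* if $\ell$ divides $t_0$ and $\ell\le t_0\le T-2\ell$. Summing the entropy inequality over a block and using (8),
$$
\sum_{t_0<t\le t_0+\ell}(\bar h_t-1)\ge cL^3-(\zeta_{t_0+\ell}-\zeta_{t_0}).\tag{9}
$$

#### Step 3: flat blocks contribute bias

Let $u=2L+1+(2k+1)\log(1/p)\le CL$. Call a block *steep* if, for some $t_1\in[t_0,t_0+\ell)$ and some value of $Z_{t_1-k:t_1}$,
$$
\mathbb P\Big(\max_{t_1<t\le t_0+\ell}(X_t-X_{t_1})>u\ \Big|\ Z_{t_1-k:t_1}\Big)\ge p .
$$
Otherwise call it *flat*.

In a flat block no increment exceeds $u$, since each transition has probability at least $p$. Stop each time $X$ has gained more than $u$ since the previous stop. Each completed stage gains at most $2u$ and has conditional probability below $p$. Hence
$$
\mathbb P(X_{t_0+\ell}-X_{t_0}>4uL)\le p^{2L}\le1/n .
$$
By (6), at most $6U$ logged trajectories gain this much. By (5), they carry at most half of the weight at time $t_0+\ell$. So $\zeta_{t_0+\ell}-\zeta_{t_0}\le4uL+1\le CL^2$. By (9), each flat block contributes at least $cL^3$ to $\sum_t(\bar h_t-1)$.

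#### Step 4: there are at most $CL^{14}\rho^{-k}$ steep blocks

Let $x=\zeta_T-\log(2n)$, $B=\{X_T\ge x\}$ and $B^+=\{X_T>x+2L\}$. The logged trajectories outside $B$ carry less than half of the weight, so $N(B)\ge M/2$. Also $N(B^+)=0$. By (6),
$$
\mathbb P(B)\ge1/n,\qquad \mathbb P(B^+)\le(40U/M)\,\mathbb P(B).\tag{10}
$$
We show that many steep blocks would contradict (10).

*(a) Trajectories in $B$ have many active times.* Let $\theta=1/(2\ell)$. Call time $t$ *active* if, given the history through $S_t$, two actions give values of $f_t$ that differ by more than $\theta$. Some action always has $f_t\le0$, so $f_t\le\theta$ at inactive times.

For a steep block, there are $t_1<t_2$ and a value of $Z_{t_1-k:t_1}$ given which $X_{t_2}-X_{t_1}>u$ has probability at least $p/\ell$. Split $X_T=X^{\rm in}+X^{\rm out}$, where $X^{\rm in}=\sum_{j=t_1-k}^{t_2+k}f_j$.

Condition on all coordinates outside $[t_1-k,t_2]$, which determines $X^{\rm out}$. The chosen window and the gain both occur with conditional probability at least $p^{k+1}\cdot(p/\ell)\cdot p$, where the last factor accounts for the transition to $Z_{t_2+1}$. When they occur, $X^{\rm in}>2L+1$ by the choice of $u$. Thus
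$$
\mathbb P(X^{\rm out}\ge x-1)\le\ell p^{-k-3}\,\mathbb P(B^+)\le\mathbb P(B)/(2T),
$$
using (10) and the size of $M$.

A trajectory in $B$ with no active time in $[t_1-k,t_2+k]$ has $X^{\rm in}\le1$, and hence $X^{\rm out}\ge x-1$. So at least half of the mass of $B$ has an active time in every one of these intervals.

Let $\Sigma$ be the number of steep blocks, and put $m=\Sigma/\{2(k+1)\}$. Each time lies in at most two of the intervals. By pigeonhole, some residue class $\mathcal J$ modulo $k+1$ within $[0,T-k-1]$ satisfies
$$
\mathbb P(B\cap\{\text{at least }m\text{ active times in }\mathcal J\})\ge\frac{\mathbb P(B)}{2(k+1)}.\tag{11}
$$

*(b) Active times leave permanent effects.* Call $t\in\mathcal J$ *pivotal* if two choices of $A_t$ give values of $X_T$ that differ by more than $\theta$, with all states and all other actions held fixed. This event depends only on $Z_{t-k:t+k}$, and not on $A_t$.

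Suppose $t$ is active, with $f_t(a)-f_t(a')>\theta$. At each of the next $k$ steps, prescribe an action whose $\mu$-probability when $A_t=a$ is at most its $\mu$-probability when $A_t=a'$. Such an action exists because both vectors sum to one. If these prescriptions are followed, the gap never shrinks, and later increments do not involve $A_t$.

By Lemma 7, an active time is therefore pivotal with conditional probability at least $q=c\rho^k$. Along $\mathcal J$, the process $\exp\{(q/2)\,\#\text{active}-\#\text{pivotal}\}$ is then a supermartingale.

Suppose, for a contradiction, that $qm\ge C_1L^{13}$ for a large constant $C_1$. Let $F$ be the event that there are at least $qm/4$ pivotal times. Markov's inequality and (11) give
$$
\mathbb P(B\cap F)\ge\frac{\mathbb P(B)}{2(k+1)}-e^{-4L}.\tag{12}
$$

*(c) Permanent effects spread the weights.* This part adapts the chain argument for the Littlewood–Offord problem (Erdős, 1945).

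Condition on everything except $(A_t)_{t\in\mathcal J}$. This determines $F$. The remaining actions are independent, and each takes every value with probability at least $p^2$. They enter $X_T$ additively, since no window contains two of them.

At each pivotal time, generate the action as a mixture: with probability $2p^2$, toss a fair coin between the two witnessing actions. On $F$, the number $\nu$ of coins is at least $p^2qm/4$, except with probability $e^{-4L}$.

Now condition on everything except the coin outcomes. Generate those outcomes by ordering the coins uniformly at random and setting the first $H\sim\mathrm{Bin}(\nu,1/2)$ of them to their higher value. Given the order, $X_T$ rises by more than $\theta$ with each unit of $H$. Hence $B=\{H\ge j\}$ for some $j$, and $B^+\supseteq\{H\ge j+r\}$ with $r=4L\ell$.

For $C_1$ large, $\nu$ exceeds any given constant times $r^2L$. Consecutive binomial probabilities have ratio $(\nu-i)/(i+1)$, so
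$$
\mathbb P(H=i+r)\ge\tfrac12\mathbb P(H=i)\qquad\text{for }i\le\nu/2+\sqrt{2\nu L}.
$$
By Hoeffding's inequality, larger values of $i$ have total probability at most $e^{-4L}$. Averaging, and using (12) and $\mathbb P(B)\ge e^{-L}$, we obtain
$$
\mathbb P(B^+)\ge\tfrac12\mathbb P(B\cap F)-2e^{-4L}\ge\frac{\mathbb P(B)}{5(k+1)} .
$$
This contradicts (10). Hence $qm<C_1L^{13}$, and $\Sigma\le CL^{14}\rho^{-k}\le CT/L^8$.

#### Step 5: conclusion

At least $T/(2L^5)$ blocks are flat. At most $\ell(\Sigma+4)\le CT/L^3$ times lie outside the flat blocks, and $\bar h_t-1\ge-1$ at each of them. Therefore
$$
\sum_t(\bar h_t-1)\ge cT/L^2-CT/L^3\ge1 .\qquad∎
$$

### A.5 Proof of Theorem 6

Both policies are bounded below by $d$. Put $K=4/d$, $\Gamma=16/d^2$ and $\beta=(2/d)(\Gamma/d)^6$. We construct $W_t=\Gamma^{-t}\lambda_t\le K$ such that
$$
\mathbb E[W_t1\{Z_t=z\}]=d_t^e(z)\quad\text{for all }z.\tag{13}
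$$
Start with $\mu_0=\pi_b$. For $t\ge1$ and a vector $\vartheta\in[d/2,K]^{\mathcal Z}$, set
$$
\mu_t(a)=\frac{\pi_e(a|S_t)\max\{W_{t-1},1/\beta\}}{\Gamma\,\vartheta(S_t,a)}\qquad(a\ne D_t),
$$
and give the remainder to $D_t$. The displayed probabilities lie in $[d/(\Gamma K\beta),\ \pi_e(a|S_t)/2]$, so the remainder is at least $1/2$.

At a reset, $W_t=\vartheta(Z_t)\min\{1,\beta W_{t-1}\}$. At other times, $W_t/W_{t-1}\in[d/\Gamma,\ 2\pi_e(A_t|S_t)/\Gamma]$. Hence $W_t\le K$.

Define $Y_0=0$, with $Y_t=(Y_{t-1}-6)_+$ at resets and $Y_t=Y_{t-1}+1$ otherwise. Induction gives $W_t\ge(d/2)(d/\Gamma)^{Y_t}$. Resets have probability at least $1/2$ and are independent of the trajectory. A second induction gives $\mathbb E(3/2)^{Y_t}\le3$, because $\frac34\cdot3+\frac12\{1+3(2/3)^6\}<3$. So $\mathbb P(Y_{t-1}\le6)\ge1/2$, and
$$
m(z):=\mathbb E\big[1\{t\text{ is a reset},Z_t=z\}\min\{1,\beta W_{t-1}\}\big]\in[d/4,1].
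$$

Let $e_\vartheta(z)=\mathbb E[W_t1\{t\text{ is not a reset},Z_t=z\}]$. By (13) at time $t-1$ and the Markov property, $e_\vartheta(z)\le2d_t^e(z)/\Gamma\le d_t^e(z)/2$. The continuous map $\vartheta\mapsto(d_t^e-e_\vartheta)/m$ thus sends $[d/2,K]^{\mathcal Z}$ into itself. Brouwer's theorem gives a fixed point, which yields (13) at time $t$.

Finally, let $r_t=\mathbb E_{\pi_e}R_t=\mathbb E(W_tR_t)$. The error of the $t$-th term of $\widehat v(\mu)$ is at most
$$
|\mathbb E_n[W_t(R_t-r_t)]|+2|\mathbb E_nW_t-1| .
$$
Since $\mathbb EW_t^2\le K$, this has $L^2$ norm at most $4\sqrt{K/n}$. Summing over $t$ proves the theorem. ∎
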